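# On explicit dictionaries with quasi-polynomial error bounds over almost the whole uniqueness range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system $As=x$ with $n$ equations, $m>n$ unknowns and a $k$-sparse solution $s_0$. When every $2k$ columns of $A$ are independent, the distance from any other solution to $s_0$ is at most a constant times the magnitude of its $(k+1)$th largest entry. This constant is hard to compute in general, and its known bounds for the classical explicit dictionaries that allow $k$ near $n/2$ are exponentially large. Can one write down a dictionary with a known and much smaller constant? For every $m\ge2$ and $0<\varepsilon\le1$, we give a closed formula for an $m\times m$ matrix with entries in $[-1,1]$ in which every submatrix with $\ell$ columns and at least $\lfloor(1+\varepsilon)\ell\rfloor$ rows has smallest singular value at least $2^{-O(\varepsilon^{-1}\log^4m)}$. Any $n$ of its rows form a dictionary with a closed-form error bound, quasi-polynomial for fixed $\varepsilon$, whenever $2k(1+\varepsilon)\le n$. The bound also covers noise, including $g$ arbitrarily corrupted equations, if $2k(1+\varepsilon)+2g\le n$. No dictionary allows $2k+2g>n$. The results concern these designed dictionaries. They certify an estimate but do not supply an algorithm for finding it.

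## I. Introduction and problem statement

Sparse solutions of linear systems are used in compressed sensing, source separation and error correction over the real numbers. In each case a dictionary $A$ of size $n\times m$, $m>n$, is given, and one looks for a solution $s_0$ of $As=x$ with at most $k$ nonzero entries. Such a solution is unique if every $2k$ columns of $A$ are independent [2], [3]. The largest possible range is $2k\le n$. It is attained when every $n$ columns are independent, which is called the Unique Representation Property (URP).

A computed solution $\hat s$ is usually only approximately sparse, so uniqueness alone does not validate it. Babaie-Zadeh, Jutten and Mohimani [1] showed how its error can be bounded from $\hat s$ itself. Let $h(j,v)$ be the $j$th largest magnitude among the entries of $v$. Let $\sigma^{(\ell)}_{\min}(A)$ be the minimum of $\|A\xi\|$ over unit vectors $\xi$ with at most $\ell$ nonzero entries. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_0$ counts nonzero entries, and logarithms are to base 2.

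**Theorem 1** ([1, Th. 2]). *Suppose that $A$ has unit columns, every $2k$ of which are independent. If $A\hat s=As_0$ and $\|s_0\|_0\le k$, then*

$$\|\hat s-s_0\|\le\Big(\frac1{\sigma^{(2k)}_{\min}(A)}+1\Big)\,m\,h(k+1,\hat s).$$

To use this inequality one needs a number that is known to lie below $\sigma^{(2k)}_{\min}(A)$. The lack of a tractable bound of this kind is pointed out in [1, Sec. VI]. For an arbitrary dictionary, even deciding whether this quantity vanishes is NP-hard [4]. In compressed sensing and coding, however, the dictionary may be chosen. This leads to the question: *is there an explicit dictionary, with any prescribed number of columns, whose constant is known in advance and is far smaller than exponential on almost the whole range $2k\le n$?*

Earlier constructions meet only part of this requirement.

- Vandermonde matrices, Cauchy matrices and Fourier matrices of prime order give the URP [5], [6]. However, clusters of nodes make Vandermonde and Fourier submatrices exponentially ill-conditioned [7], [8]. The real codes of [9] have condition number $O(m^{a+5.5})$ when $a$ of $m$ symbols are lost, which is polynomial only for bounded $a$.
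- Explicit restricted isometries have excellent constants but cover much smaller sparsities. The square-root barrier was passed in [10], and $k=n^{2/3-o(1)}$ is reached in [11].
- Explicit expander matrices have polynomial constants with $n=k\,2^{(\log\log m)^{O(1)}}$ rows [12]. Even optimal expanders need on the order of $k\log(m/k)$ rows for this purpose.
- Gaussian dictionaries have polynomial constants, with high probability, on any fixed fraction of the range (see [13] and Section VI). No efficient way is known to check this for the matrix that was actually drawn.

To the best of our knowledge, the literature contains no explicit dictionary with, say, $m=n^2$ columns, sparsity proportional to $n$, and a quasi-polynomial constant.

We construct such dictionaries for every $m$, with sparsity up to $n/(2+2\varepsilon)$. In fact we control arbitrary sets of rows as well as arbitrary sets of columns. The result is a quantitative substitute for a Cauchy matrix: all of its submatrices, except the nearly square ones, are quasi-polynomially conditioned. Some such exception is expected. A Gaussian $n\times(2n-1)$ matrix has exponentially ill-conditioned square submatrices with high probability [14], and Balan and Wang conjectured this for every matrix of that shape [15].

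The construction borrows three ideas. Merging expansions up a binary tree resembles the upward pass of the fast multipole method [16]. Lemma 2 below is a quantitative form of the property that defines universally decodable matrices [17]. Lemma 1 is a Walsh-function analogue of the good conditioning of Vandermonde matrices on van der Corput nodes [18]. The new step is to combine such merges with power-law weights. All the facts needed are proved here.

Section II explains the idea through the Vandermonde dictionary. Section III gives the construction and the main theorem. Section IV derives the error bound, including the noisy case, and Section V gives an integer version with the URP. Section VI compares the constant with that of random dictionaries.

## II. A first bound

Let $V$ have entries $z_j^{\,i-1}$, where $1\le i\le n$ and $z_j=(j-1)/m$. For $\ell\le n$,

$$\ell^{-1/2}(2m)^{1-\ell}\le\sigma^{(\ell)}_{\min}(V)\le\sqrt{n\ell}\,(\ell/m)^{\ell-1}.\tag{1}$$

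The left inequality holds because the absolute values of the coefficients of a Lagrange polynomial on $\ell$ of these nodes sum to at most $(2m)^{\ell-1}$. For the right one, take a unit vector supported on the first $\ell$ nodes and annihilated by the first $\ell-1$ rows. So $V$ has a computable constant, but the constant is exponential in $\ell$ when $m\ge2\ell$.

The cause can be seen from a recursion. Write $V_t$ for the matrix with $2^t$ nodes. The next set of nodes consists of the points $z/2$ and $(z+1)/2$, so

$$V_{t+1}=\operatorname{diag}(1,2^{-1},\dots,2^{1-n})\,[\,V_t,\ BV_t\,],\tag{2}$$

where $B$ is the lower triangular Pascal matrix. The diagonal factor makes each coordinate dominate the next one, and this forces an exponential range of scales.

With a few spare rows, it should be enough for coordinate $r$ to dominate the coordinates beyond $\rho r$, where $\rho$ is slightly larger than 1. A power law does this with a much smaller range. We make this replacement in (2), and we replace $B$ by an orthogonal matrix.

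## III. A quasi-polynomial bound on minimal singular values

### A. Definitions and notations

Fix integers $m\ge2$ and $1\le n\le m$, and let $0<\varepsilon\le1$. Let $d$ be the smallest power of 4 with $d\ge2n$, and put

$$T=\lceil\log m\rceil,\quad N=\lceil3T/\varepsilon\rceil,\quad\Gamma=3N(\log d+3),\quad K=d^{\,2T(\Gamma+4)}.\tag{3}$$

Thus

$$\log K=O\big(\varepsilon^{-1}\log^2m\,\log^2(2n)\big).\tag{4}$$

For integers $i,j\ge0$ with binary digits $i_a,j_a$, the Walsh functions are $w_j(i)=(-1)^{\sum_a i_aj_a}$. Define the $d\times d$ matrices

$$W=d^{-1/2}\big(w_{j-1}(i-1)\big)_{i,j=1}^d,\qquad D=\operatorname{diag}(1^{-\Gamma},2^{-\Gamma},\dots,d^{-\Gamma}).$$

The matrix $W$ is the normalized Sylvester–Hadamard matrix. It is symmetric and orthogonal.

**Definition 1.** Let $e_1$ be the first coordinate vector of $\mathbb R^d$. Define matrices $F_t$ of size $d\times2^t$ by

$$F_0=e_1,\qquad F_{t+1}=D\,[\,F_t,\ WF_t\,].\tag{5}$$

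Let $C$ be the leading $m\times m$ block of $F_T^\top F_T$.

Equivalently, if $j-1$ has binary digits $b_{T-1},\dots,b_0$, then

$$f_j=DW^{b_{T-1}}\cdots DW^{b_1}DW^{b_0}e_1,\qquad C_{ij}=f_i^\top f_j.$$

The entries of $C$ are rational. Each can be computed exactly in time polynomial in $n$, $\log m$ and $1/\varepsilon$, because the entries of $D$ and $W$ have the common denominator $(d!)^\Gamma\sqrt d$.

### B. The lower bound

**Theorem 2.** *The entries of $C$ lie in $[-1,1]$. Every submatrix of $C$ with $\ell\le n$ columns and at least $\lfloor(1+\varepsilon)\ell\rfloor$ rows has smallest singular value at least $1/K$.*

We note some consequences before giving the proof.

**Remark 1.** Taking $n=m$ removes the restriction on $\ell$ and gives $\log K=O(\varepsilon^{-1}\log^4m)$. One matrix then serves all sparsities and all sets of rows.

**Remark 2.** Let $A$ consist of any $n$ rows of $C$, with its columns rescaled to unit norm. Before rescaling, these columns are nonzero and have norm at most $\sqrt n$. Hence $\sigma^{(2k)}_{\min}(A)\ge1/(K\sqrt n)$ whenever $2k(1+\varepsilon)\le n$. This is the number required by Theorem 1.

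**Remark 3.** If $\|\xi\|_0=\ell$ with $1\le\ell\le n$, then fewer than $(1+\varepsilon)\ell$ entries of $C\xi$ have magnitude below $\|\xi\|/(K\sqrt m)$. For the Fourier matrix of prime order, fewer than $\ell$ entries vanish [5]. The present statement counts small entries as well as zeros.

**Remark 4.** The rows of the first $n$ columns of $C$ are $m$ vectors in $\mathbb R^n$. Any $\lfloor(1+\varepsilon)n\rfloor$ of them form a matrix with condition number at most $mK$. This gives an explicit quasi-polynomial bound for the erasure problem of [19], however small the surviving fraction is.

### C. Proof

We use the constants

$$\kappa=5d^{3/2}\ge40,\qquad\eta=\frac1{4\kappa},\qquad\rho=1+\frac1N,\qquad L=2\kappa d^\Gamma.$$

They satisfy

$$3\kappa\rho^{-\Gamma}\le\eta,\qquad\rho^{2T}\le1+\varepsilon,\qquad2L^{2T}\le K.\tag{6}$$

For the first inequality, $\rho^N\ge2$ gives $\rho^\Gamma\ge512d^3\ge12\kappa^2$. For the second, $\rho^{2T}\le e^{2\varepsilon/3}\le1+\varepsilon$. For the third, $d\ge4$ gives $L=10d^{\Gamma+3/2}\le d^{\Gamma+4}/2$.

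Let $P_r$ be the projection of $\mathbb R^d$ onto its first $r$ coordinates, with $P_0=0$. Put

$$P_{p,q}=\operatorname{diag}(P_p,P_q),\qquad J=[\,I_d,\ W\,].$$

Note that $\|J\|=\sqrt2$. We first need an interpolation estimate, which is proved in the Appendix.

**Lemma 1.** *Let $f=\sum_{j=0}^{q-1}c_jw_j$, and let $R$ be a set of $q\ge1$ consecutive nonnegative integers. Then*

$$\max_{i\ge0}|f(i)|\le(2q-1)\max_{i\in R}|f(i)|.$$

It shows that $J$ merges two initial segments stably into one.

**Lemma 2.** *Let $p,q\ge0$ be integers with $1\le r=p+q\le d$. For all $z\in\mathbb R^{2d}$ and $v\in\mathbb R^d$,*

$$\|P_{p,q}z\|\le\kappa\,\|P_rJP_{p,q}z\|,\tag{7}$$

$$\|P_rv\|\le\kappa\,\|P_{p,q}J^\top P_rv\|.\tag{8}$$

*Proof.* The rows and columns retained in $P_rJP_{p,q}$ form the square matrix

$$M=\begin{bmatrix}I_p&W_1\\0&W_2\end{bmatrix}.$$

Here $W_1$ and $W_2$ are rows $1,\dots,p$ and rows $p+1,\dots,r$ of the first $q$ columns of $W$. Inequalities (7) and (8) say that $M$ and $M^\top$ have inverses of norm at most $\kappa$, so it is enough to treat $M$. The case $q=0$ is trivial.

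Let $M(a,c)=y$, and let $f$ be the Walsh combination with coefficient vector $c$. The last $q$ entries of $y$ are $d^{-1/2}f(p),\dots,d^{-1/2}f(r-1)$. Orthogonality and Lemma 1 give

$$\|c\|=\Big(\frac1d\sum_{i=0}^{d-1}f(i)^2\Big)^{1/2}\le2q\sqrt d\,\|y\|\le2d^{3/2}\|y\|.$$

Since $\|W_1\|\le1$, we also have $\|a\|\le\|y\|+\|c\|$. Therefore $\|(a,c)\|\le(1+4d^{3/2})\|y\|\le\kappa\|y\|$. ∎

Lemma 2 concerns only $O(d^2)$ submatrices. The next two propositions reduce all the submatrices in Theorem 2 to these. The first says that a combination of $\ell$ columns of $F_t$ is not too small, and lies mostly in the first $\rho^t\ell$ coordinates, whatever cancellations occur.

**Proposition 1.** *Let $\xi\in\mathbb R^{2^t}$ and $\ell=\|\xi\|_0$, and suppose that $\rho^t\ell\le d$. Then $y=F_t\xi$ satisfies*

$$\|y\|\ge L^{-t}\|\xi\|,\qquad\|y-P_{\lfloor\rho^t\ell\rfloor}y\|\le\eta\|y\|.\tag{9}$$

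*Proof.* The claim is clear for $t=0$ and for $\xi=0$. Assume it for $t$, and let $0\ne\xi\in\mathbb R^{2^{t+1}}$ satisfy $\rho^{t+1}\ell\le d$. Split $\xi$ into halves $\xi',\xi''$ with $\ell',\ell''$ nonzero entries. Put

$$p=\lfloor\rho^t\ell'\rfloor,\quad q=\lfloor\rho^t\ell''\rfloor,\quad r=p+q,\quad z=(F_t\xi',F_t\xi'').$$

Then $1\le r\le\rho^t\ell\le d$, and $y=F_{t+1}\xi=DJz$. Applying the induction hypothesis to each half and summing squares, we get

$$\|z\|\ge L^{-t}\|\xi\|,\qquad\|z-P_{p,q}z\|\le\eta\|z\|.$$

By (7),

$$\|P_rJz\|\ge\Big(\frac{1-\eta}{\kappa}-\sqrt2\,\eta\Big)\|z\|\ge\frac{\|z\|}{2\kappa}.$$

The first $r$ diagonal entries of $D$ are at least $r^{-\Gamma}$. Hence

$$\|y\|\ge\frac{\|z\|}{2\kappa r^\Gamma}\ge\frac{\|z\|}{L},\tag{10}$$

which gives the first part of (9).

Every index beyond $\lfloor\rho^{t+1}\ell\rfloor$ exceeds $\rho r$. Using (10) and then (6),

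$$\|y-P_{\lfloor\rho^{t+1}\ell\rfloor}y\|\le(\rho r)^{-\Gamma}\sqrt2\,\|z\|\le2\sqrt2\,\kappa\rho^{-\Gamma}\|y\|\le\eta\|y\|.$$

This is the second part. ∎

The second proposition is the dual statement. The inner products of a vector with any $a$ columns of $F_t$ control its first $a/\rho^t$ coordinates. A subscript $I$ denotes restriction to the index set $I$.

**Proposition 2.** *For $I\subseteq\{1,\dots,2^t\}$, let $r_t(I)=\min\{d,\lceil|I|/\rho^t\rceil\}$. Then, for every $u\in\mathbb R^d$,*

$$\|P_{r_t(I)}u\|\le L^t\,\|(F_t^\top u)_I\|+\eta\|u\|.\tag{11}$$

*Proof.* The claim is clear for $t=0$ and for $I=\emptyset$. Assume it for $t$, and let $\emptyset\ne I\subseteq\{1,\dots,2^{t+1}\}$. Let $I'$ and $I''$ be the parts of $I$ in the two halves, each indexed from 1.

Put $p=r_t(I')$ and $q=r_t(I'')$. If $p+q>d$, decrease them to nonnegative integers with sum $d$. The induction hypothesis still holds for the smaller projections. Set

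$$r=p+q,\qquad v=Du,\qquad\mu=\|(F_{t+1}^\top u)_I\|,\qquad\tau=\|v-P_rv\|.$$

By (5), $F_{t+1}^\top u=(F_t^\top v,\,F_t^\top Wv)$. Apply the induction hypothesis to $v$ with $I'$, and to $Wv$ with $I''$. Since $J^\top v=(v,Wv)$, the triangle inequality in $\mathbb R^2$ gives

$$\|P_{p,q}J^\top v\|\le L^t\mu+\sqrt2\,\eta\|v\|.$$

Together with (8), this yields

$$\|v\|\le\|P_rv\|+\tau\le\kappa\big(L^t\mu+\sqrt2\,\eta\|v\|+\sqrt2\,\tau\big)+\tau.$$

We have $\sqrt2\,\kappa\eta<1/2$ and $2(\sqrt2\,\kappa+1)\le3\kappa$, so

$$\|v\|\le2\kappa L^t\mu+3\kappa\tau.$$

Let $r'=r_{t+1}(I)\le d$. Undoing the weights on the first $r'$ coordinates gives

$$\|P_{r'}u\|\le(r')^\Gamma\|v\|\le L^{t+1}\mu+3\kappa(r')^\Gamma\tau.\tag{12}$$

If $r=d$, then $\tau=0$ and we are done. If $r<d$, neither $p$ nor $q$ was capped or decreased, so $r\ge|I|/\rho^t$. Consequently

$$r'\le\Big\lceil\frac{rN}{N+1}\Big\rceil\le\frac{rN+N}{N+1}=\frac{r+1}{\rho}.$$

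Also $\tau\le(r+1)^{-\Gamma}\|u\|$. By (6), the last term of (12) is at most $3\kappa\rho^{-\Gamma}\|u\|\le\eta\|u\|$. ∎

*Proof of Theorem 2.* Since $\|D\|=\|W\|=1$, each $f_j$ has norm at most 1, and so $|C_{ij}|\le1$.

It suffices to prove $\|(C\xi)_I\|\ge\|\xi\|/K$ whenever $1\le\ell=\|\xi\|_0\le n$ and $|I|\ge\lfloor(1+\varepsilon)\ell\rfloor$. Pad $\xi$ with zeros to length $2^T$, and put $u=F_T\xi$ and $p=\lfloor\rho^T\ell\rfloor$. By (6), $\rho^T\ell\le2n\le d$, and

$$\rho^T(p-1)\le(1+\varepsilon)\ell-1<|I|.$$

Thus $p\le r_T(I)$. Since $(F_T^\top u)_I=(C\xi)_I$, Propositions 1 and 2 give

$$(1-\eta)\|u\|\le\|P_pu\|\le L^T\|(C\xi)_I\|+\eta\|u\|.$$

Therefore

$$\|(C\xi)_I\|\ge\frac{\|u\|}{2L^T}\ge\frac{\|\xi\|}{2L^{2T}}\ge\frac{\|\xi\|}{K}.\qquad∎$$

## IV. The error bound and the noisy case

### A. The upper bound

Now let

$$x=As_0+\nu,\tag{13}$$

where a few entries of the noise $\nu$ may be arbitrarily large. The signal $s_0$ may itself be only approximately sparse.

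**Theorem 3.** *Let $A$ consist of any $n$ rows of $C$. Let $k\ge1$ and $g\ge0$ be integers with*

$$\lfloor2k(1+\varepsilon)\rfloor+2g\le n.\tag{14}$$

*Suppose that (13) holds. For an arbitrary $\hat s\in\mathbb R^m$, put*

$$\alpha=h(k+1,\hat s)+h(k+1,s_0),\qquad\beta=h(g+1,x-A\hat s)+h(g+1,\nu).$$

*Then*

$$\|\hat s-s_0\|\le K\sqrt n\,(2m\alpha+\beta).\tag{15}$$

**Remark 1.** If $A\hat s=As_0$ and $\|s_0\|_0\le k$, the bound becomes

$$\|\hat s-s_0\|\le2Km\sqrt n\;h(k+1,\hat s).$$

Evaluating it requires only formula (3) and sorting the entries of $\hat s$. It has no failure probability and does not depend on how $\hat s$ was found.

**Remark 2.** If $\|s_0\|_0\le k$ and all but $g$ entries of $\nu$ have magnitude at most a known level, then (15) can again be evaluated from the data. The positions and sizes of the $g$ gross errors are not needed.

**Remark 3.** Apart from the factor $1+\varepsilon$, condition (14) is necessary for every dictionary with $m>n$. If $2k+2g>n$, a dimension count gives $\delta\ne0$ with $\|\delta\|_0\le2k$ and $\|A\delta\|_0\le2g$. Write $\delta=\hat s-s_0$ with both terms $k$-sparse, and $A\delta=\nu-\nu'$ with both terms $g$-sparse. Then $x-A\hat s=\nu'$. So $\alpha=\beta=0$, although $\hat s\ne s_0$.

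### B. Proof

As in [1], we separate the error $\delta=\hat s-s_0$ into a large and a small part. Let $S$ be the union of the positions of the $k$ largest entries of $\hat s$ and of $s_0$. Write $\delta=\delta_l+\delta_s$, with $\delta_l$ supported on $S$ and $\delta_s$ outside $S$. Then $\|\delta_l\|_0\le2k$, and every entry of $\delta_s$ has magnitude at most $\alpha$. So every entry of $A\delta_s$ has magnitude at most $m\alpha$.

Discard the rows that carry the $g$ largest entries of $\nu$ and the $g$ largest entries of $x-A\hat s$. The remaining set $I$ has at least $n-2g$ rows. Since $A\delta=\nu-(x-A\hat s)$,

$$|(A\delta_l)_i|\le\beta+m\alpha\qquad(i\in I).$$

By (14), Theorem 2 applies and gives $\|\delta_l\|\le K\sqrt n\,(\beta+m\alpha)$. Adding $\|\delta_s\|\le\sqrt m\,\alpha$ proves (15). ∎

## V. Integer dictionaries with the URP

For fixed $\varepsilon$, Theorem 2 says nothing about large square submatrices, and the exact entries of $C$ are long fractions. A suitable rounding deals with both points.

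**Theorem 4.** *Let $Q=8m^2K$. In time polynomial in $m$ and $1/\varepsilon$, one can compute an $m\times m$ integer matrix $Z$ with $|Z_{ij}|\le2Q$ such that $C'=Z/(2Q)$ has the following properties.*

*a) Theorems 2 and 3 hold for $C'$, with $4K$ in place of $K$.*

*b) Every $\ell\times\ell$ submatrix of $C'$ has smallest singular value at least $(2Q\ell)^{-\ell}$.*

**Remark.** The entries of $Z$ have $O(\varepsilon^{-1}\log^4m)$ bits, and any $n$ rows of $C'$ have the URP. By (b), the proof of Theorem 3 also applies on the full range $2k+2g\le n$, with the exponential constant $(4Qk)^{2k}$ in place of $K$.

*Proof.* Choose a prime $\pi$ with $2m<\pi<4m$. Let $Z_{ij}$ be the least integer such that

$$Z_{ij}\ge QC_{ij},\qquad(i+j)Z_{ij}\equiv1\pmod\pi.$$

Then $|Z_{ij}-QC_{ij}|<4m$. Hence $|Z_{ij}|\le2Q$, and every submatrix of $Z-QC$ has norm at most $4m^2$. A submatrix of $C'$ with the shape required in Theorem 2 therefore has smallest singular value at least

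$$\frac{Q/K-4m^2}{2Q}=\frac1{4K}.$$

The proof of Theorem 3 used only the conclusions of Theorem 2, so (a) follows.

Modulo $\pi$, $Z$ is the Cauchy matrix $\big((i+j)^{-1}\big)$, all of whose minors are nonzero. So every $\ell\times\ell$ submatrix of $Z$ has determinant of magnitude at least 1. Its singular values are at most $2Q\ell$, and hence the smallest is at least $(2Q\ell)^{1-\ell}$. Dividing by $2Q$ gives (b). ∎

## VI. Random dictionaries

Two standard estimates show how far $K$ can be from the best constant. We include their short proofs.

**Proposition 3.** *a) Let $G$ be an $m\times m$ matrix with independent $N(0,1)$ entries. With probability at least $1-2/m^2$, for all $\ell$, every submatrix with $\ell$ columns and at least $\lfloor(1+\varepsilon)\ell\rfloor$ rows has smallest singular value at least $m^{-5/\varepsilon-1/2}$.*

*b) If an $n\times m$ matrix $A$ has entries in $[-1,1]$ and $1\le k\le m/2$, then*

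$$\sigma^{(2k)}_{\min}(A)\le4k\sqrt n\,(k/m)^{k/n}.$$

*Proof.* a) It is enough to consider exactly $r=\lfloor(1+\varepsilon)\ell\rfloor\le2\ell$ rows. The distance from one column to the span of the others is distributed as the norm of a standard Gaussian vector of dimension $r-\ell+1>\varepsilon\ell$. It is below $m^{-5/\varepsilon}$ with probability at most $m^{-5\ell}$. There are at most $m^{3\ell}$ choices of the submatrix and the column, and $\sum_{\ell\ge1}m^{-2\ell}\le2/m^2$. Finally, the smallest singular value is at least the least of these distances divided by $\sqrt\ell$.

b) The $M=\binom mk$ sums of $k$ columns lie in $[-k,k]^n$. Divide each side of this cube into $\lceil M^{1/n}\rceil-1\ge M^{1/n}/2$ equal parts. Two sums fall in the same cell. Their difference is $A\xi$, where $\|\xi\|_0\le2k$, $\|\xi\|\ge1$ and $\|A\xi\|\le4k\sqrt n\,M^{-1/n}$. Now use $M\ge(m/k)^k$. ∎

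Thus, for fixed $\varepsilon$, for $k$ proportional to $n$, and for $m$ at least a large power of $n$, the best possible value of $\log(1/\sigma^{(2k)}_{\min})$ has order $\log m$. In the same regime the Vandermonde dictionary has order $n\log m$, by (1). Our dictionary has $O(\log^2m\,\log^2n)$, by (4). The improvement is asymptotic, and the constant in (3) is too large for ordinary floating-point computation.

## VII. Conclusion

We constructed dictionaries for which the error of any estimate of the sparsest solution has a deterministic bound in closed form. For fixed $\varepsilon$, the constant is quasi-polynomial for any number of columns, and the admissible sparsity is within a factor $1+\varepsilon$ of the uniqueness limit. Because the rows may also be chosen arbitrarily, the same bound handles missing and corrupted equations.

Two questions are left open. The first is whether an explicit construction can reach the polynomial constant of Proposition 3(a). The second is whether the sparsest solution can be found in polynomial time for the dictionaries given here.

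## VIII. Appendix

### Proof of Lemma 1

Let $\mu=\max_{i\in R}|f(i)|$. We use induction on $q$. If $q$ is a power of 2, then $f$ has period $q$, so $|f|\le\mu$ everywhere.

Otherwise write $q=b+q'$, where $b=2^a$ and $0<q'<b$. For $j<b$ we have $w_{b+j}(i)=(-1)^{i_a}w_j(i)$. Hence

$$f(i)=f_0(i)+(-1)^{i_a}f_1(i),$$

where $f_0$ and $f_1$ have period $b$, and $f_1$ is a combination of $w_0,\dots,w_{q'-1}$. Adding $b$ to $i$ changes the digit $i_a$, so

$$f(i)-f(i+b)=2(-1)^{i_a}f_1(i).$$

For each of the first $q'$ elements $i$ of $R$, both $i$ and $i+b$ lie in $R$. Thus $|f_1|\le\mu$ on $q'$ consecutive integers, and by induction $|f_1|\le(2q'-1)\mu$ everywhere.

Given any $i\ge0$, choose $i'\in R$ with $i'\equiv i\pmod b$. Then $f(i)-f(i')$ is $0$ or $\pm2f_1(i)$. Since $2q'<q$,

$$|f(i)|\le\mu+2(2q'-1)\mu=(4q'-1)\mu\le(2q-1)\mu.\qquad∎$$
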